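# Tractability via Queries: Near-Optimal Distillation into Thin Quantized Neural Networks under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a quantized ReLU network on high-dimensional data is NP-hard already for a single neuron. We show that high dimension is no obstacle to approximate *distillation*, where a student network is fitted to a teacher that can be queried, provided that the inputs follow a known product distribution. For every fixed domain size $d$, width $k$ and $\varepsilon>0$, a randomized polynomial-time algorithm finds quantized weights for a given student architecture (with at least one hidden layer) whose disagreement with the teacher is within $\varepsilon$ of the optimum. The teacher is an arbitrary black box. The depth and the input and output dimensions are unrestricted. The result extends to students of bounded treewidth and indegree, and for $d=2$ to all students of bounded treewidth. For every $d\ge3$, bounded treewidth alone permits no additive error $\varepsilon<1$ in polynomial time unless $\mathsf{NP}=\mathsf{RP}$. Our main tool is a sketch of the teacher that approximately preserves its agreement with every student, and whose dimension is independent of the size of the network.

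## 1 Introduction

Small quantized networks are often obtained by distillation: one fixes a student architecture and chooses its weights to imitate a larger teacher (Hinton et al., 2015; Polino et al., 2018). A teacher offers more than a data set, since it can be evaluated on inputs of our choice. We ask whether this makes it easier to find near-optimal weights.

Ganian, Sommer and Sorge (2026) mapped the complexity of training quantized networks from a data set. They obtained fixed-parameter algorithms for the input dimension $\alpha$ combined with the treewidth and either the output dimension $\omega$ or the error bound. They also showed that $\alpha$ cannot be omitted, even for one neuron, and asked whether their results extend to distillation. For small $\alpha$ one can tabulate the teacher, so the interesting case is that of large $\alpha$.

We study the following problem, an instance of the agnostic distillation framework of Boix-Adserà (2024).

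> **$d$-Quantized Neural Network Distillation ($d$-QNND)**
>
> **Input:** An architecture $G$ with $\alpha$ inputs and $\omega$ outputs, a product distribution $\mu$ on $\mathbb Z_d^\alpha$ with given rational marginals, and an oracle for a teacher $T:\mathbb Z_d^\alpha\to\mathbb Z_d^\omega$.
>
> **Goal:** Find a $d$-quantized network $\theta$ over $G$ minimizing $\operatorname{err}(\theta)=\Pr_{x\sim\mu}[\theta(x)\ne T(x)]$.

We write $\mathrm{opt}$ for the minimum. An *$\varepsilon$-approximation* is a randomized algorithm that, with probability at least $2/3$, returns a network over $G$ of error at most $\mathrm{opt}+\varepsilon$. The teacher need not be representable by $G$, even approximately.

**Contributions.** Call an architecture *$k$-thin* if its treewidth is at most $k$ and all neurons have indegree at most $k$, apart from at most $k$ *dense* neurons whose in-neighbors are all inputs. Our **main contribution** is Theorem 3:

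> For fixed $d$, $k$ and $\varepsilon>0$, $d$-QNND has a polynomial-time $\varepsilon$-approximation on $k$-thin architectures. For $d=2$ it has one on all architectures of treewidth at most $k$.

This covers fully connected students of bounded width and any depth (Corollary 1), as well as wide students with tree-like wiring. The exponent of the running time depends on $d,k,\varepsilon$, but not on $\alpha$ or $\omega$.

Our **second contribution** is a set of lower bounds showing that each hypothesis is needed. Table 1 lists them. In particular, treewidth alone suffices for $d=2$ and, unless $\mathsf{NP}=\mathsf{RP}$, for no larger $d$.

| Setting | Polynomial-time $\varepsilon$-approximation for all fixed $\varepsilon$ |
|---|---|
| $k$-thin, any $d$ | Yes (Theorem 3) |
| Treewidth $\le k$, $d=2$ | Yes (Theorem 3) |
| Treewidth $\le18$, any $d\ge3$ | Implies $\mathsf{NP}=\mathsf{RP}$ (Theorem 1) |
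| Indegree $\le3$, $d=2$ | Implies $\mathsf{NP}=\mathsf{RP}$ (Theorem 2a) |
| Forests, $d=2$, dependent inputs | Implies $\mathsf{NP}=\mathsf{RP}$ (Theorem 2b) |
| $4$-thin, $d\ge3$, samples instead of queries | Learns noisy parities (Theorem 2c) |

*Table 1: Summary of results.*

Our **third contribution** concerns outputs that need not have architecture $G$. For fixed $d$, $\omega$ and treewidth, and any indegree, we find a circuit of error $\mathrm{opt}+\varepsilon$ in time polynomial also in $1/\varepsilon$ (Theorem 4). The same method gives fully polynomial agnostic query learners for ordered read-once branching programs and for halfspaces under the uniform distribution (Corollary 2).

**Technical Overview.** The agreement of two functions is the inner product of the indicator tensors of their graphs. For a student of bounded treewidth and indegree, this tensor has bounded rank across every cut of a suitable tree. Using queries, we compress the teacher along that tree while approximately preserving its inner product with all low-rank tensors.

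Ordinary truncation loses a little at every node, so the dimension it must retain grows with the network. That is too much for a dynamic program, whose table is exponential in this dimension. We therefore compress a second time, shrinking the retained directions as well. This makes the total loss telescope and gives a dimension independent of the network size (Lemma 4). A dynamic program then lists polynomially many students that represent all possible sketches. Dense neurons do not have bounded rank, and we handle them by trigonometric approximation.

**Related Work.** Queries allow one to learn finite automata (Angluin, 1987), tree-shaped perceptron networks (Hancock et al., 1994), and functions of few halfspaces under product distributions (Gopalan et al., 2012). These results assume that the teacher belongs to the class. For arbitrary teachers under the uniform distribution, algorithms are known for parities (Goldreich & Levin, 1989) and decision trees (Gopalan et al., 2008). Boix-Adserà (2024) distills networks into juntas and, under a hypothesis on their internal representations, into decision trees.

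The closest result to Corollary 1 is due to Diakonikolas et al. (2024). They use queries to agnostically learn functions of a few linear forms under the Gaussian distribution, in time polynomial in the dimension and exponential in $\mathrm{poly}(1/\varepsilon)$. Thin students may depend on unboundedly many linear forms and have unboundedly many outputs, and we return quantized weights for the prescribed architecture.

Our proofs build on several known ideas:

- The estimator in Lemma 3 generalizes that of Kushilevitz and Mansour (1993).
- Sequential compression of tensors goes back to Oseledets (2011) and Grasedyck (2010). Bakshi et al. (2025) use it to agnostically learn quantum matrix product states, with an output dimension that grows with the system. They also learn product states properly.
- The shrinking rule is that of the Frequent Directions algorithm (Liberty, 2013). We claim no priority for Lemma 4 as a statement about tensor networks.
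- Dynamic programming over discretized tensor data was used by Aharonov et al. (2010).

## 2 Preliminaries

We use the model of Ganian et al. (2026). For fixed $d\ge2$, let $\mathbb Z_d$ consist of the integers from $-\lfloor (d-1)/2\rfloor$ to $D:=\lceil (d-1)/2\rceil$, and let $\mathrm{ReLU}_d(z)=\min\{\max\{z,0\},D\}$.

An *architecture* is a directed acyclic graph without isolated vertices. Its sources are the inputs and its sinks the outputs. A *network* $\theta$ chooses a weight in $\mathbb Z_d$ for every arc and a bias in $\mathbb Z_d$ for every non-input neuron. Such a neuron $v$ has value $\mathrm{ReLU}_d(S_v-\mathtt{bias}(v))$, where $S_v$ is the weighted sum of the values of its in-neighbors.

An architecture is *layered* if the inputs form the first layer, the outputs form the last, and arcs join consecutive layers. Its *width* is then the largest size of a hidden layer. Our hard instances are layered, while our algorithms do not need this. We denote the encoding length of an instance by $N$.

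**Treewidth.** A tree decomposition of $G$ is a tree whose nodes carry *bags* of neurons. Both ends of each arc must share a bag, and the bags containing any one neuron must form a nonempty subtree. The treewidth is the least possible maximum bag size, minus one. If it is at most $k$, bags of size at most $2k+2$ can be found in time $2^{O(k)}N$ (Korhonen, 2021).

**Functions as Tensors.** We call the input and output neurons *sites*. For a set $A$ of sites, let $H_A$ be the space of real functions of their values $(x,y)$. Here each input $x_i$ ranges over the support of its marginal and each output $y_j$ over $\mathbb Z_d$. The inner product is
$$\langle f,g\rangle=\mathbb E_{x}\sum_y f(x,y)g(x,y).$$
Write $H$ for the space on all sites, and put $H_\emptyset=\mathbb R$. For $h:\mathbb Z_d^\alpha\to\mathbb Z_d^\omega$, let $\Gamma_h(x,y)$ be $1$ if $h(x)=y$ and $0$ otherwise. Then
$$\|\Gamma_h\|=1\qquad\text{and}\qquad \langle\Gamma_T,\Gamma_h\rangle=1-\operatorname{err}(h).\tag{1}$$

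Since $\mu$ is a product, $H=H_A\otimes H_{\bar A}$. Thus $g\in H$ can be viewed as a matrix with rows on the side of $A$. In orthonormal bases, $\|g\|$ is its Frobenius norm. We write $\|\cdot\|_{\rm op}$ for the operator norm and $^*$ for the adjoint. A *contraction* is a linear map of operator norm at most $1$. Real maps and the pairing $\langle f,\cdot\rangle$ extend linearly to complex-valued $g$.

A *site tree* $\mathcal B$ is a rooted tree whose inner nodes $t$ have two children $t_1,t_2$, with the sites placed on distinct leaves. Some leaves may carry no site. Let $A_t$ be the set of sites below $t$. The *rank* of $g$ is the maximum, over all $t$, of its matrix rank with respect to $A_t$.

## 3 Lower Bounds for $d$-QNND

Our reductions amplify errors by taking disjoint copies of an instance with independent inputs. This preserves treewidth, indegree and the property $\mathrm{opt}=0$.

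**Observation 1.** *Let $\varepsilon<1$, and fix a set of test inputs, each of probability at least $\gamma$. Take $R>\gamma^{-1}\ln\frac1{1-\varepsilon}$ copies of the instance. In any network of error at most $\varepsilon$, some copy is correct on all test inputs.*

*Proof.* Otherwise all copies are simultaneously correct with probability at most $(1-\gamma)^R<1-\varepsilon$. ∎

**Theorem 1.** *Let $d\ge3$ and $\varepsilon<1$. Unless $\mathsf{NP}=\mathsf{RP}$, $d$-QNND has no polynomial-time $\varepsilon$-approximation, even for architectures with three hidden layers and treewidth at most $18$.*

*Proof.* We reduce from 3-SAT, where each clause of the formula $\Phi$ has three distinct variables.

**Construction.** Introduce an unknown $z_v$ for every variable $v$, and unknowns $c_{h,1},\dots,c_{h,d}$ for $h=1,2,3$. Consider these linear forms:

- $c_{h,i+1}-c_{h,i}$ for all $h$ and $i<d$;
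- $c_{1,3}-z_v$ for all $v$;
- for each clause, the sum over $h=1,2,3$ of $z_v-c_{h,1}$ if its $h$-th literal is $v$, and of $c_{h,2}-z_v$ if it is $\bar v$.

Suppose that the unknowns range over $d$ consecutive integers starting at $z_0$. The first two groups are positive exactly when $c_{h,i}=z_0+i-1$ and $z_v-z_0\in\{0,1\}$. A clause form then counts true literals. So all forms can be made positive if and only if $\Phi$ is satisfiable.

Let $a_1,\dots,a_m\in\{-1,0,1\}^p$ be the coefficient vectors of the forms, and let $a_0=0$. Each has at most six nonzero entries.

*Description of the inputs.* Put $P=p+m+1$. There are inputs $x_1,\dots,x_p$, each equal to $1$ and to $-1$ with probability $1/(2P)$ and otherwise $0$. There are inputs $e_0,\dots,e_m$, each equal to $1$ with probability $1/P$ and otherwise $0$. A final input $\ell$ is uniform on $\{0,\dots,D\}$.

Let $I(x)=\{2i:x_i=1\}\cup\{2i-1:x_i=-1\}$, and consider the eight equations
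$$\sum_je_j=1,\qquad \sum_{i\in I(x)}i^q=\sum_j e_j\sum_{i\in I(a_j)}i^q\quad(q=0,\dots,6).$$
By Newton's identities, they hold exactly when a single $e_j$ equals $1$ and $x=a_j$.

*Description of the architecture.* We give each neuron together with its intended value.

- Layer 1 contains indegree-one neurons computing $\mathrm{ReLU}_d(\pm x_i)$ and $e_j$, in as many copies as the polynomially bounded coefficients of the equations require. It also contains a neuron $u$ reading all $x_i$.
- Layer 2 contains sixteen *checkers*. Using weights $\pm1$ on the copies, they compute $\mathrm{ReLU}_d$ of both signed differences between the sides of each equation.
- Layer 3 contains $b=\mathrm{ReLU}_d(\ell-\text{sum of the checkers})$.
- The output $o_1$ reads $b$, and the output $o_2$ reads $b$ and $u$.

The values $\ell$ and $u$ are forwarded through intermediate layers along private paths. Deleting $u$ and the checkers leaves a forest, so the treewidth is at most $18$. With the intended values, $b=D$ exactly when $\ell=D$ and all equations hold.

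*Description of the teacher.* Its first output is the intended value of $b$. Its second output is $1$ if that value is $D$ and $e_0=0$, and is $0$ otherwise.

The test inputs are those satisfying the equations. Each has probability at least $(2P)^{-7}/(4d)$.

**Correctness.** ($\Rightarrow$) If $\Phi$ is satisfiable, choose $z\in(-\mathbb Z_d)^p$ with $z\cdot a_j\ge1$ for all $j\ge1$. Use the intended values, and set
$$u=\mathrm{ReLU}_d(1-z\cdot x),\qquad o_1=b,\qquad o_2=\mathrm{ReLU}_d(b-u-(D-1)).$$
If $b<D$, then $o_2=0$. If $b=D$, then $x=a_j$ for the selected $j$, and $o_2$ is $1$ for $j\ge1$ and $0$ for $j=0$. Hence $\mathrm{opt}=0$.

($\Leftarrow$) Take any network that is correct on all tests. Its output $o_1$ takes $D+1$ values and is a function of $b\in\{0,\dots,D\}$, so this function is injective. Thus $b$ is constant on the tests with $\ell=D$.

On these tests, $o_2$ is therefore a nondecreasing or nonincreasing function of $z\cdot x$, where $z$ is the weight vector of $u$. It equals $0$ at $a_0=0$ and $1$ at every other $a_j$. Hence $z$ or $-z$ makes all forms positive, which yields a satisfying assignment.

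By Observation 1, an $\varepsilon$-approximation applied to polynomially many copies finds a satisfying assignment with probability at least $2/3$ whenever one exists. ∎

**Theorem 2.** *Let $\varepsilon<1$. Unless $\mathsf{NP}=\mathsf{RP}$, there is no polynomial-time $\varepsilon$-approximation for $2$-QNND*

*(a) on architectures of indegree at most $3$, or*

*(b) on forests, if $\mu$ may be a product of explicitly listed distributions on blocks of inputs.*

*Moreover:*

*(c) For $d\ge3$, a polynomial-time $\frac1{20}$-approximation on $4$-thin architectures that uses only uniform labeled samples would learn parities with noise rate $\frac1{20}$ in polynomial time.*

*Proof.* (a) Ganian et al. (2026, proof of Theorem 4) show that zero-error training is NP-hard for $d=2$, indegree at most $3$, and the three data inputs $(1,0),(0,1),(1,1)$. Every $2$-quantized network maps $(0,0)$ to zero. Use the resulting table as the teacher, let $\mu$ be uniform, and apply Observation 1.

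(b) By their Theorem 1, zero-error training of one $2$-quantized neuron is NP-hard. We may assume that no input has two labels. Use the data as a lookup table for the teacher, take the uniform distribution on the data inputs, and apply Observation 1.

(c) The exclusive or of two bits is $\mathrm{ReLU}_d(a-b)+\mathrm{ReLU}_d(b-a)$. Take a complete binary tree of these gadgets, preceded by a layer that keeps or erases each input. It is $4$-thin and can compute every parity.

Let the teacher be a parity with each value flipped independently with probability $1/20$. Polynomially many uniform inputs are distinct with high probability, so noisy parity samples simulate samples from this teacher. The returned network $\theta$ agrees with the parity on a $0.85-o(1)$ fraction of inputs. Comparing $\theta$ on a random input and on the same input with bit $i$ flipped reveals the $i$-th coefficient with probability at least $0.7-o(1)$. A majority vote recovers it. ∎

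## 4 Polynomial-Time Approximability

We first construct the sketch (Lemmas 1–4), then describe students as tensors (Lemmas 5 and 6), and finally give the algorithms.

Fix a site tree $\mathcal B$. A *sketch of dimension $r$* consists of a contraction $M_t:H_{A_t}\to\mathbb R^r$ for each leaf and a contraction $M_t:\mathbb R^r\otimes\mathbb R^r\to\mathbb R^r$ for each inner node. It defines contractions $K_t:H_{A_t}\to\mathbb R^r$ by
$$K_t=M_t\ \text{ at leaves},\qquad K_t=M_t(K_{t_1}\otimes K_{t_2})\ \text{ at inner nodes}.$$
We write $K$ for the map at the root, and also for the sketch itself.

Applying the maps $M_t$ in a fixed post-order, each to its own tensor factors, turns $g$ into $Kg$. Let $g^t$ be the tensor just before $M_t$ is applied, viewed as a matrix with rows on the factors where $M_t$ acts. Put $L_t=(I-M_t^*M_t)^{1/2}$. One can think of $L_tg^t$ as the part of $g$ discarded at $t$.

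**Lemma 1.** *Every $g$ satisfies $\sum_t\|L_tg^t\|^2\le\|g\|^2$. If $f\in H$ and $g$ has rank at most $w$, then*
$$|\langle f,g\rangle-\langle Kf,Kg\rangle|\le\|g\|\Big(w\sum_t\|L_tf^t\|_{\rm op}^2\Big)^{1/2}.$$

*Proof.* We have $M_t^*M_t+L_t^*L_t=I$. So step $t$ lowers the squared norm by $\|L_tg^t\|^2$, which gives the first claim. It lowers the inner product by $\langle L_tf^t,L_tg^t\rangle$.

Each earlier step acts entirely inside or entirely outside $A_t$. Hence $L_tg^t$ has matrix rank at most $w$, and its singular values sum to at most $\sqrt w\,\|L_tg^t\|$. It follows that
$$|\langle L_tf^t,L_tg^t\rangle|\le\sqrt w\,\|L_tf^t\|_{\rm op}\|L_tg^t\|.$$
Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

We thus want each discarded part of $f$ to be spread over many directions.

**Lemma 2.** *Let $\rho$ be a positive semidefinite $m\times m$ matrix of trace at most $1$, let $r<m$, and let $0<\tau<1$. From a $\mathrm{poly}(\tau/m)$-accurate estimate of $\rho$, one can compute in polynomial time a contraction $M:\mathbb R^m\to\mathbb R^r$ with $O(\log(m/\tau))$-bit dyadic entries such that $L=(I-M^*M)^{1/2}$ satisfies*
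$$\|L\rho L\|_{\rm op}\le\operatorname{tr}(L\rho L)/r+\tau.$$

*Proof.* Suppose first that we can compute exactly. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\rho$, with orthonormal eigenvectors $v_j$, and put $\delta=\lambda_{r+1}$. Let row $j$ of $M$ be $\sqrt{1-\delta/\lambda_j}\,v_j^*$ if $\lambda_j>\delta$, and zero otherwise. Then $L\rho L$ has eigenvalues $\min\{\lambda_j,\delta\}$. Its operator norm is $\delta$ and its trace is at least $r\delta$.

In general, apply this rule to a positive semidefinite matrix within operator distance $O(\tau')$ of $\rho$. A numerical eigendecomposition, followed by slight downscaling and rounding, gives a dyadic contraction within $O(\tau')$ of the result. The matrix $L\rho L$ is Lipschitz in $\rho$. It has the same eigenvalues as $\rho^{1/2}(I-M^*M)\rho^{1/2}$, which is Lipschitz in $M$. So each eigenvalue moves by $O(\tau')$, and it suffices to take $\tau'$ a small multiple of $\tau/m$. ∎

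Our sketches will have $r\ge d$. At a leaf we can therefore use a rational approximation of an isometry, with $\|L_t\|_{\rm op}^2\le\tau$. All sketches are then rational, and computing with them bottom-up involves only numbers of polynomial length.

**Lemma 3.** *Let $f\in H$ satisfy $\sum_yf(x,y)^2\le1$ for all $x$, and suppose that an oracle lists the nonzero entries of $f(x,\cdot)$. Let $0<\varepsilon,\delta\le1/2$. In randomized time polynomial in $N,|\mathcal B|,w,1/\varepsilon,1/\delta$ and the length of the oracle's answers, one can compute a sketch $K$ and a vector $v$ with $\|v\|\le1$ such that, with probability at least $1-\delta$,*
$$\|v-Kf\|\le\varepsilon^2\qquad\text{and}\qquad|\langle f,g\rangle-\langle v,Kg\rangle|\le\varepsilon\|g\|\ \text{ for all } g \text{ of rank at most } w.$$

*Proof.* Put $r=d+\lceil8|\mathcal B|w/\varepsilon^2\rceil$ and $\tau=1/r$. At an inner node $t$, let $J=K_{t_1}\otimes K_{t_2}$. View $f$ as a matrix with respect to $A_t$, and let $\rho=(Jf)(Jf)^*$. We choose $M_t$ by Lemma 2, so we need to estimate $\rho$.

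Let $\phi_a$ be the image of the $a$-th unit vector under $J^*$. It has norm at most $1$ and can be evaluated bottom-up at any point. Sample the inputs in $A_t$ twice, as $x$ and $x'$, and the other inputs once, as $z$. Write $y$ and $y'$ for the outputs inside and outside $A_t$, and define
$$U_a(x,z,y')=\sum_y\phi_a(x,y)f(xz,yy'),\qquad Z=\sum_{y'}U_a(x,z,y')\,U_b(x',z,y').$$
Two oracle calls determine $Z$, and independence gives $\mathbb EZ=\rho_{ab}$.

By Cauchy–Schwarz and the hypothesis on $f$, we have $\sum_{y'}U_a(x,z,y')^2\le\sum_y\phi_a(x,y)^2$. A second application gives $\mathbb EZ^2\le\|\phi_a\|^2\|\phi_b\|^2\le1$. By Chebyshev's inequality and a union bound, polynomially many fresh samples per node estimate all entries well enough.

The matrix $f^t$ arises from $Jf$ by contractions on the column side. Thus
$$\|L_tf^t\|_{\rm op}^2\le\|L_t\rho L_t\|_{\rm op}\le2/r.$$
The bound $2/r$ also holds at leaves, so the error in Lemma 1 is at most $\varepsilon\|g\|/2$.

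Finally, each coordinate of $Kf$ is the expectation of $\sum_y\phi(x,y)f(x,y)$ for an explicit $\phi$ of norm at most $1$. This variable also has second moment at most $1$. Sampling, and scaling into the unit ball if necessary, gives $v$. Replacing $Kf$ by $v$ costs at most $\varepsilon^2\|g\|\le\varepsilon\|g\|/2$. ∎

The dimension in Lemma 3 grows with $|\mathcal B|$. But $K^*v$ is now an explicit function, so we can take into account what was already discarded in *other* subtrees. This removes the dependence.

**Lemma 4.** *Let $f=\widetilde K^*v$ for a given sketch $\widetilde K$ and a vector $v$ with $\|v\|\le1$. In time polynomial in $w$, $1/\varepsilon$ and the input length, one can compute a sketch $K$ of dimension $r=d+\lceil2w/\varepsilon^2\rceil$ such that*
$$|\langle f,g\rangle-\langle Kf,Kg\rangle|\le\varepsilon\|g\|\quad\text{for all } g \text{ of rank at most } w.$$

*Proof.* Put $\tau=1/(r|\mathcal B|)$. Process the nodes in post-order, and at each inner node apply Lemma 2 to $\rho=f^t(f^t)^*$. Then $\|L_t\rho L_t\|_{\rm op}=\|L_tf^t\|_{\rm op}^2$ and $\operatorname{tr}(L_t\rho L_t)=\|L_tf^t\|^2$. By the first part of Lemma 1,
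$$\sum_t\|L_tf^t\|_{\rm op}^2\le\frac1r\sum_t\|L_tf^t\|^2+|\mathcal B|\tau\le\frac2r.$$
The second part gives the claimed bound.

It remains to compute $\rho$. For processed nodes $s$, the matrices $P_s=K_s\widetilde K_s^*$ obey $P_s=M_s(P_{s_1}\otimes P_{s_2})\widetilde M_s^*$. Each entry of $\rho$ has the form $v^*\widetilde KQ\widetilde K^*v$, where $Q$ is the tensor product of:

- $J^*EJ$ on $A_t$, for $J=K_{t_1}\otimes K_{t_2}$ and a matrix $E$ with a single entry $1$;
- $K_s^*K_s$ on the other maximal processed subtrees;
- the identity on the remaining leaves.

For each such factor $Q_s$, the matrix $X_s=\widetilde K_sQ_s\widetilde K_s^*$ is obtained from the matrices $P$, or directly at a leaf. The rule $X_s=\widetilde M_s(X_{s_1}\otimes X_{s_2})\widetilde M_s^*$ then yields $\widetilde KQ\widetilde K^*$ at the root. All these matrices have polynomial size. ∎

We turn to the students. Suppose that some neurons reading only inputs are declared dense. A *probe* $p=(a,\xi)$ gives each dense neuron $v$ a value $a_v\in\mathbb Z_d$ and a frequency $\xi_v\in\mathbb R$. Let $\theta_a$ be the function computed by $\theta$ when each dense $v$ is forced to take value $a_v$, and put
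$$\Gamma_\theta^p(x,y)=\Gamma_{\theta_a}(x,y)\exp\Big(\mathrm i\sum_{v\text{ dense}}\xi_vS_v(x)\Big).$$
If there are no dense neurons, the only probe is empty and $\Gamma_\theta^p=\Gamma_\theta$.

**Lemma 5.** *Let $G$ have treewidth at most $k$, and let its non-dense neurons have indegree at most $\Delta$. Put $c=3$ if $d=2$ and $c=2\Delta d^2+1$ otherwise, and let $w=(dc^2)^{2k+2}$. In time polynomial in $N$ and $w$, one can compute a site tree whose leaves are the arcs and neurons of $G$, and sets $Q_t$ of at most $w$ states, such that for all $\theta$, $p$ and $t$,*
$$\Gamma_\theta^p=\sum_{q\in Q_t}g_{t,q}\otimes\bar g_{t,q},$$
*where the factors are functions on $A_t$ and on its complement, and:*

1. *apart from $p$, $g_{t,q}$ depends only on the weights and biases below $t$, and $\bar g_{t,q}$ only on the others;*
2. *both factors have norm at most $1$;*
3. *at a leaf $g_{t,q}$ is explicit, and at an inner node it is the sum of $g_{t_1,q_1}\otimes g_{t_2,q_2}$ over an explicit set of pairs $(q_1,q_2)$.*

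*In particular, $\Gamma_\theta^p$ has rank at most $w$.*

*Proof.* Call the arcs and neurons *items*. An arc *touches* its ends, and a neuron touches itself. Attach each item as a leaf to a bag containing the neurons it touches. Make the tree binary by duplicating bags, removing parts without items, and suppressing nodes with one child. Let $B_t$ be the set of neurons touched both by an item below $t$ and by another item not below $t$. It lies within one bag, so $|B_t|\le2k+2$.

We record weighted sums in a commutative monoid of size $c$. For $d=2$ this is $\{0,1,2\}$ with addition capped at $2$. Otherwise it is the integers modulo $c$. In both cases, the recorded sum and the bias determine the value of a non-dense neuron. Arcs into dense neurons contribute $0$.

A *label* of a neuron $v$ is a claimed value together with a claimed recorded sum $\sigma_v$. The item $v$ *accepts* the label if the claimed value equals:

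- $x_v$, when $v$ is an input;
- $a_v$, when $v$ is dense;
- the value determined by $\sigma_v$ and the bias, in all other cases.

For an output, the claimed value must also equal $y_v$. A *state* $q\in Q_t$ gives each $v\in B_t$ a label and a partial recorded sum $s_v$.

Call a labeling of the neurons touched below $t$ *valid for $q$* if it agrees with $q$, all neuron items below $t$ accept, and the arcs below $t$ deliver to each touched $v$ the sum $s_v$ if $v\in B_t$ and $\sigma_v$ otherwise. Let $g_{t,q}$ be $0$ if no valid labeling exists. Otherwise let it be the product of $\exp(\mathrm i\xi_v\,\mathtt{weight}(uv)\,\mathrm{value}(u))$ over the arcs $uv$ below $t$ with $v$ dense.

Define $\bar g_{t,q}$ in the same way from the remaining items. For $v\in B_t$, require now that $s_v$ plus their contribution equals $\sigma_v$.

A neuron outside $B_t$ has all its items on one side. Given $q$ and the inputs on that side, the labels there are thus forced in topological order, and they determine the outputs on that side. So for each $x$, either factor is nonzero for at most one $y$, and it has modulus at most $1$. This proves (2), and (1) holds by definition.

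Valid labelings of both sides glue to the unique evaluation of $\theta_a$, and that evaluation determines $q$. This proves the decomposition.

For (3), take the pairs $(q_1,q_2)$ whose labels agree with each other and with $q$, and whose partial sums at each $v\in B_{t_1}\cup B_{t_2}$ add up to $s_v$ if $v\in B_t$ and to $\sigma_v$ otherwise. A missing partial sum counts as $0$. ∎

Next we show that a constant number of probes suffices to describe a dense neuron. Call $S$ an *$(m,s)$-sum* if it is a sum of independent integer variables of absolute value at most $d^2$, with $|\mathbb ES-m|\le1$ and standard deviation $\sigma$ satisfying $\sigma+1\le s\le\sigma+4$.

**Lemma 6.** *For every $0<\gamma<1$ there is an integer $\lambda=O(d^2/\gamma)$ with the following property. For all $m$, $s\ge1$ and every interval $I$ of integers, there is a function*
$$\psi(z)=\sum_{|j|\le\lambda^3}c_j\exp\Big(\frac{\mathrm i\pi jz}{2\lambda s}\Big)$$
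*with $|c_j|\le1$ and values in $[0,1]$ such that $\mathbb E(\psi(S)-1_I(S))^2\le\gamma$ for every $(m,s)$-sum $S$.*

*Proof.* Take $\lambda\ge16$, and extend $I$ to a real interval whose finite endpoints are half-integers. Let $\chi$ have period $4\lambda s$ and agree with $1_I$ on $[m-2\lambda s,m+2\lambda s)$. Let $\psi$ be its Fejér mean of order $\lambda^3$. It has the required form and range.

The Fejér kernel has mass $O(1/\lambda)$ at distance more than $s/\lambda$ from zero. Hence $|\psi(S)-1_I(S)|=O(1/\lambda)$, unless $|S-m|>\lambda s$ or $S$ is within $s/\lambda$ of an endpoint of $I$.

The first event has probability at most $\lambda^{-2}$, because $\mathbb E(S-m)^2\le s^2$. The second is impossible if $s<\lambda/2$. Otherwise $\sigma\ge s/2\ge\lambda/4$. By the Berry–Esseen theorem, the distribution function of $S$ is within $O(d^2/\sigma)$ of that of a Gaussian with the same mean and variance. So the second event has probability $O(s/(\lambda\sigma)+d^2/\sigma)=O(d^2/\lambda)$. ∎

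**Theorem 3.** *For all fixed $d\ge2$, $k\ge1$ and $\varepsilon>0$, $d$-QNND has a polynomial-time $\varepsilon$-approximation on $k$-thin architectures. For $d=2$ this holds on all architectures of treewidth at most $k$. The number of teacher queries is at most $C(d,k,\varepsilon)\cdot N^{O(1)}$, with an absolute exponent.*

*Proof.* Assume $\varepsilon<1$. For $d=2$, declare no neuron dense. In both cases Lemma 5 gives a site tree $\mathcal B$ and a constant $w$. Let $k'\le k$ be the number of dense neurons. Choose $\gamma$ with $kd^k\sqrt\gamma\le\varepsilon/8$, take $\lambda$ from Lemma 6, and put
$$P=\big(d(2\lambda^3+1)\big)^{k'},\qquad \varepsilon'=\varepsilon/(20P).$$

*Sketching the teacher.* Apply Lemma 3 to $\Gamma_T$, and Lemma 4 to its result, both with accuracy $\varepsilon'$. With probability at least $5/6$ we obtain a sketch $K$ of constant dimension $r$ such that
$$|\langle\Gamma_T,g\rangle-\langle\Gamma_T,g'\rangle|\le4\varepsilon'+\|Kg-Kg'\|\tag{2}$$
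for all $g,g'$ of rank at most $w$ and norm at most $1$.

*Choosing the probes.* Fix an optimal network $\theta^*$. For each dense $v$, let $m_v$ be the mean of $S_v$ under $\theta^*$, and let $s_v$ be its standard deviation, rounded up, plus $2$. The algorithm tries all $N^{O(k)}$ choices of these integers $s_v$, and we analyze the correct one. Let $\Pi$ consist of the $P$ probes with arbitrary $a$ and with $\xi_v=\pi j_v/(2\lambda s_v)$ for integers $|j_v|\le\lambda^3$.

*The dynamic programming table.* A *partial network* at $t$ chooses the weights and biases below $t$. Its *signature* consists of:

- the vectors $K_tg_{t,q}$, for all $q\in Q_t$ and all probes in $\Pi$;
- for each dense $v$, the mean and variance of the contribution to $S_v$ of the arcs below $t$.

A signature has constantly many real coordinates, each polynomially bounded. It is computed bottom-up using Lemma 5(3) and the additivity of means and variances. Put $\eta=\varepsilon'/(6|\mathcal B|wr)$. Evaluating the complex exponentials to polynomially many bits gives every coordinate to within $\eta$.

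At a leaf $t$, let $\mathcal L_t$ list all partial networks. At an inner node, form all combinations of a member of $\mathcal L_{t_1}$ and a member of $\mathcal L_{t_2}$. Place their computed signatures in a grid of side $\eta$, and keep one combination per occupied cell in $\mathcal L_t$.

At the root, combine each listed network with every choice of biases for the dense neurons. The resulting networks are the *candidates*.

*Correctness.* Start with $\theta^*$ and visit the inner nodes in post-order. When $t$ is visited, the current network restricts to members of $\mathcal L_{t_1}$ and $\mathcal L_{t_2}$. Replace its part below $t$ by the representative of its cell. Each coordinate of the signature at $t$ changes by at most $3\eta$.

The map $K$ is $K_t\otimes I$ followed by a contraction. By Lemma 5, the functions $\bar g_{t,q}$ do not change and have norm at most $1$. So for each $p\in\Pi$, the replacement changes $K\Gamma^p_\theta$ by at most
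$$\sum_{q\in Q_t}\|K_tg_{t,q}-K_tg'_{t,q}\|\le3\eta w\sqrt{2r}\le\varepsilon'/|\mathcal B|,$$
where primes refer to the representative.

At the end, restore the biases that $\theta^*$ gives to the dense neurons. This affects no $\Gamma_\theta^p$. We obtain a candidate $\theta$ with
$$\|K\Gamma_\theta^p-K\Gamma_{\theta^*}^p\|\le\varepsilon'\quad\text{for all }p\in\Pi.\tag{3}$$
The mean and variance of each dense $S_v$ have changed by at most $3\eta|\mathcal B|\le1$, so its standard deviation has also changed by at most $1$. Thus $S_v$ is an $(m_v,s_v)$-sum under both networks.

Let $I_{v,a}$ be the interval of integers $z$ with $\mathrm{ReLU}_d(z-\mathtt{bias}(v))=a$. Then
$$\Gamma_\theta=\sum_a\Gamma_{\theta_a}\prod_{v\text{ dense}}1_{I_{v,a_v}}(S_v).$$
Replace each indicator by its approximation from Lemma 6. All factors lie in $[0,1]$, and $\Gamma_{\theta_a}(x,\cdot)$ is a unit vector. So the change has norm at most $kd^k\sqrt\gamma\le\varepsilon/8$. Expanding the products gives $\sum_{p\in\Pi}c_p\Gamma_\theta^p$ with $|c_p|\le1$.

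The same holds for $\theta^*$ with the *same* coefficients, since these depend only on $m_v$, $s_v$ and the biases of the dense neurons. By (1), (2) and (3),
$$\operatorname{err}(\theta)-\mathrm{opt}\le2\cdot\frac\varepsilon8+P\cdot5\varepsilon'=\frac\varepsilon2.$$

Finally, estimate the error of every candidate to within $\varepsilon/4$, with total failure probability at most $1/6$, and return the best. Its error is at most $\mathrm{opt}+\varepsilon$.

*Running time.* Every list has size $(N/\eta)^{O(rwP+k)}$, which is polynomial. The teacher is queried only in Lemma 3 and in the final comparison. By Hoeffding's inequality, the latter needs a sample of size $O(\varepsilon^{-2})$ times the logarithm of the number of candidates. ∎

**Corollary 1.** *For all fixed $d$, $k$ and $\varepsilon>0$, $d$-QNND has a polynomial-time $\varepsilon$-approximation on layered architectures of width at most $k$ with at least one hidden layer.*

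*Proof.* The treewidth is at most $2k$ (Ganian et al., 2026, Observation 1). Only the at most $k$ neurons of the first hidden layer can have indegree above $k$. So the architecture is $2k$-thin. ∎

If we give up the prescribed architecture, Lemma 3 suffices and the dependence on $1/\varepsilon$ becomes polynomial. We combine it with a standard boosting argument, in the style of Gopalan et al. (2023).

**Theorem 4.** *Fix $d$ and $\omega$. Given a product distribution $\mu$, a site tree $\mathcal B$, numbers $w$ and $\varepsilon$, and an oracle for $T$, one can compute in randomized time $\mathrm{poly}(N,|\mathcal B|,w,1/\varepsilon)$ a Boolean circuit $h$ such that, with probability at least $2/3$,*
$$\operatorname{err}(h)\le\operatorname{err}(g)+\varepsilon\quad\text{for all functions } g \text{ such that }\Gamma_g\text{ has rank at most } w.$$
*In particular, for architectures of treewidth at most $k$, error $\mathrm{opt}+\varepsilon$ is attained by a circuit computable in time $N^{O(k)}\varepsilon^{-O(1)}$.*

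*Proof.* Put $\gamma=\varepsilon/9$. We maintain $R\in H$ such that each $R(x,\cdot)$ is a probability vector, initially uniform. Let $h(x)$ be the first maximizer of $R(x,\cdot)$.

In each round, apply Lemma 3 with accuracy $\gamma$ to $f=(\Gamma_T-R)/2$. Also estimate $\langle\Gamma_T-R,\Gamma_h\rangle$ to within $\gamma$ by sampling. Give both steps failure probability at most $\gamma^2/12$. Then proceed as follows.

- If $\|v\|\ge2\gamma$, add $2K^*v$ to $R$. Here $\|f-K^*v\|^2\le\|f\|^2-\|v\|^2+2\gamma^2\le\|f\|^2-2\gamma^2$.
- Otherwise, if the estimate is at most $-2\gamma$, subtract $\gamma\Gamma_h$ from $R$.
- Otherwise, return $h$.

Each update lowers $\|\Gamma_T-R\|^2$ by at least $\gamma^2$. After an update, project each $R(x,\cdot)$ onto the probability simplex, which cannot increase this quantity. It starts below $1$, so there are at most $\gamma^{-2}$ updates. We store the updates and replay them to evaluate $R$ and $h$ at any $x$ in polynomial time.

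On termination, $\langle\Gamma_T-R,\Gamma_g\rangle\le6\gamma$ for all $g$ under consideration, and $\langle\Gamma_T-R,\Gamma_h\rangle\ge-3\gamma$. By the choice of $h$,
$$\langle\Gamma_T,\Gamma_h\rangle\ge\langle R,\Gamma_h\rangle-3\gamma\ge\langle R,\Gamma_g\rangle-3\gamma\ge\langle\Gamma_T,\Gamma_g\rangle-9\gamma.$$
The first claim follows from (1). For the second, use Lemma 5 with no dense neurons and $\Delta=N$. ∎

**Corollary 2.** *Under the uniform distribution on $\{0,1\}^n$, halfspaces can be agnostically (and improperly) learned with membership queries, to excess error $\varepsilon$, in time $\mathrm{poly}(n,1/\varepsilon)$. For width-$w$ read-once branching programs in a known variable order, the time is $\mathrm{poly}(n,w,1/\varepsilon)$.*

*Proof.* Use the site tree that adds the inputs in the given order and the output last. The graph of a width-$w$ program has rank at most $\max\{w,2\}$, so Theorem 4 applies. Every halfspace agrees with a program of width $O(n/\varepsilon)$ on all but an $\varepsilon/2$ fraction of inputs (Meka & Zuckerman, 2013). ∎

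## 5 Concluding Remarks

Under product distributions, query access to a teacher replaces low dimensionality as a source of tractability, at the price of an additive error $\varepsilon$. Some dependence between inputs can also be handled. Restricting the lists at the leaves in Theorem 3 freezes any chosen weights and biases. One may therefore prepend a fixed quantized network that generates the inputs from independent noise, as long as the combined architecture satisfies the hypothesis of the theorem.

The algorithm is not practical. Even for $d=2$, our bound on its exponent is $2^{O(k)}/\varepsilon^2$. The sketch is computed in fixed-parameter time, so this cost comes from the search for the student. The main question we leave open is whether that search can be done in time $C(d,k,\varepsilon)\cdot N^{O(1)}$.
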